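\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\trk}{trk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{What Non-Contracting Flows Recover from a Data Manifold:\\ Optimal Tangency Rates and Exact Dimension Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vigouroux et al.\ learn an $m$-dimensional manifold in $\R^n$ by sending its points to a common reference along $k$ commuting, non-contracting flows. Their main result has two parts: for $k=m$ a vanishing loss makes the vector fields tangent, and for $k<m$ the loss stays away from zero. We prove sharp forms of both. For $k=m$ and fields bounded in $C^r$, a loss $\cL$ and a commutator defect $\kappa$ give a uniform angular error $O(\cL^{r/(2r+2+m)}+\kappa)$. This rate is optimal, and it needs no global chart, time coherence or non-contraction. For $k<m$ the original statement is false as written, and we determine the range in which it holds without any bound on times, speeds or derivatives. When the metrics are nearly Euclidean and the learned axes stay in a bounded region, the loss is bounded away from zero on every manifold exactly when $k<m-\lfloor n/2\rfloor$, on a generic manifold exactly when $k<\lceil n/2\rceil$, and on a flat one exactly when $k<\lceil m/2\rceil$. The proof shows that limits of non-contracting flows are rectifiable modulo countably many tori of rotations.
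\end{abstract}

\section{Introduction}

A learning objective is informative about geometry when every model with a small loss is geometrically correct. \citet{vig} propose such an objective for an unknown $m$-dimensional manifold $M\subset\R^n$. Each sample follows $k$ learned vector fields in turn, for learned times, and the loss is the mean squared distance from the endpoint to a reference point. The fields commute, each time function decreases at unit rate along its own field (\emph{time coherence}), and no flow may shrink distances (\emph{non-contraction}). Their Theorem~3.2 states that for $k=m$ a small loss makes the fields nearly tangent to $M$. Their Theorem~3.3 states that for $k<m$ the optimal loss is positive, so that the loss detects the dimension.

The first statement has no rate, its threshold may depend on the model, and it assumes that commutativity and time coherence hold exactly. The second rests on the idea that a non-contracting flow removes at most one dimension. That idea fails for approximate minimizers. The planar field $z\mapsto(\mathrm i+\varepsilon)z$ expands all distances, yet its trajectories are such tight spirals that every point of an annulus passes close to one reference point. A single field then removes two dimensions.

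We show that rotation is the only way in which this can happen. Since $\R^n$ carries at most $\lfloor n/2\rfloor$ independent commuting rotations, a generic manifold satisfies, in the sense made precise in Corollary~\ref{cor:thresholds},
\[
\boxed{\text{non-contraction excludes every }k<m\quad\Longleftrightarrow\quad n\ge 2m-1.}
\]

The paper makes three contributions.
\begin{itemize}
\item \textbf{Tangent recovery at the optimal rate.} Theorem~\ref{thm:known} bounds the angular error by an explicit power of the loss, uniformly over models of bounded size, and allows inexact commutativity. With approximate time coherence, the times form an exact global chart even at positive loss.
\item \textbf{Exact thresholds for dimension detection.} Theorem~\ref{thm:unknown} proves a loss gap without any bound on the size of the model. Corollary~\ref{cor:thresholds} gives its exact range for arbitrary, generic and flat manifolds.
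\item \textbf{Necessity of the added hypotheses.} Propositions~\ref{prop:rates} and~\ref{prop:necessary} show that none of the three bounds we impose, on the size, the conformal factors and the axes, can be dropped from the theorem that uses it.
\end{itemize}

\section{Related work}

\paragraph{Guarantees for learned representations.}
\citet{ks} prove that autoencoders with $m$ latent variables can reconstruct a compact $m$-manifold outside a set of small measure. \citet{hill} control the tangent spaces of a decoder through an additional tangent penalty, assuming a lower bound on its singular values. \citet{medina} bound the reconstruction error from below for an architecture with constrained singular values. In Theorem~\ref{thm:known}, both tangency and conditioning are consequences of a small loss.

\paragraph{Tangent-space estimation.}
\citet{al} obtain minimax rates by fitting local polynomials. We also use local polynomial approximation, and our exponents are those of classical Gagliardo--Nirenberg interpolation. The additional difficulty here is that the times may be merely measurable, so neighboring samples may be matched to different sheets of the learned surface.

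\paragraph{Nonexpansive dynamics.}
Run backward, a non-contracting flow is a nonexpansive semigroup \citep{komura,brezis}. One such semigroup acts isometrically on its limit sets \citep{ds}. Bounded trajectories of convex gradient flows, and more generally bounded self-contracted curves, have finite length \citep{mp,dddl}. We need to describe limits of sequences of several commuting semigroups, in which both behaviors occur at unrelated time scales. Our decomposition along idempotents is modeled on the theory of compact semigroups \citep{ms57,hm}. One step is a version of the one-parameter semigroup theorem of \citet{ms60}, which we prove by an exit-time argument in the manner of \citet{gleason}.

\paragraph{Positioning.}
We know of no later strengthening of the two theorems of \citet{vig}. Table~\ref{tab} compares them with our results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
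\toprule
& \citet{vig} & This paper\\
\midrule
Manifold & has a global chart & any compact manifold\\
Commutativity & exact & approximate\\
Time coherence & exact & approximate, and only for the chart\\
Tangency & fixed model, no rate & uniform at bounded size, optimal rate\\
Global chart & at zero loss & below a positive loss\\
Gap for $k<m$ & stated for all $k<m$ & corrected, with exact thresholds\\
\bottomrule
\end{tabular}
\caption{Hypotheses and conclusions.}
\label{tab}
\end{table}

\section{Method}

\subsection{Formulation}

\paragraph{Setting and loss.}
Throughout, $M\subset\R^n$ is a compact, smoothly embedded manifold of dimension $m\ge1$, with or without boundary, and $\rho$ is a Borel probability measure with support $M$. We write $P_N(x)$ for the projector onto the normal space at $x$.

\begin{definition}[Families of flows]
A \emph{$k$-family} consists of complete $C^1$ vector fields $F=(F_1,\dots,F_k)$ on $\R^n$ with flows $\Phi_i^t$, a Borel map $T:M\to[0,1]^k$, and a point $C\in\R^n$. Its loss is
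\[
\cL=\int_M\big\|\Phi_k^{T_k(x)}\circ\dots\circ\Phi_1^{T_1(x)}(x)-C\big\|^2\,d\rho(x).
\]
It is \emph{time-coherent} if $T$ extends smoothly near $M$ with $JT\,F=-I_k$ on $M$. It is \emph{non-contracting} if there are bounded smooth functions $\sigma_i$ with
\begin{equation}\label{eq:nc}
\langle\nabla\sigma_i,F_i\rangle I_n+JF_i+JF_i^\top\succeq0\quad\text{on }\R^n .
\end{equation}
\end{definition}

Condition~\eqref{eq:nc} says that the Lie derivative of $e^{\sigma_i}I_n$ along $F_i$ is positive semidefinite. The restriction $T_i\le1$ is a normalization, since $(F_i,T_i)$ may be replaced by $(aF_i,T_i/a)$. \citet{vig} evaluate $T_i$ at the point reached after $i-1$ flows. That value is again a Borel function of $x$, so their loss is covered. In all our examples the two conventions agree.

\paragraph{Two classes of models.}
The first class bounds derivatives and assumes no geometric property. The second assumes geometric properties and bounds no derivative.

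\begin{definition}[Size and commutator defect]
Let $\Omega$ be the convex hull of the points reached from $M\cup\{C\}$ by at most $k$ flow segments, forward or backward, each of duration at most one. A family has \emph{$C^r$-size at most $K$} if the $F_i$ are $C^r$ and their derivatives of orders $0,\dots,r$ have norm at most $K$ on $\Omega$. Its \emph{commutator defect} is $\kappa=\max_{i,j}\sup_\Omega\|[F_i,F_j]\|$.
\end{definition}

\begin{definition}[Confined non-contracting families]
The class $\cA_k(R,\eta)$ consists of the non-contracting $k$-families such that, for all $i,j$,
\[
\sup\sigma_i-\inf\sigma_i\le\eta,\qquad \sup_{\R^n}\|[F_i,F_j]\|\le\eta,\qquad \sup_{0\le t\le1}\|\Phi_i^{-t}(C)\|\le R .
\]
We say that there is a \emph{gap at $k$} if for every $R>0$ there are $\eta,c>0$ with $\cL\ge c$ on $\cA_k(R,\eta)$.
\end{definition}

The last condition keeps the $k$ coordinate axes through $C$ in a ball, but does not bound their lengths. For $\eta=0$ the fields commute and $JF_i+JF_i^\top\succeq0$. This is the condition targeted by the training penalty of \citet{vig}.

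\subsection{Theoretical Results}

For an $m$-family, the angular error is $\theta(x)=\max_i\|P_N(x)F_i(x)\|/\|F_i(x)\|$.

\begin{theorem}[Known dimension]\label{thm:known}
Fix an integer $r\ge1$ and $K\ge1$. There are $\varepsilon_0,A>0$, depending only on $M,\rho,r,K$, such that the following hold for every $m$-family of $C^r$-size at most $K$ with $\cL+\kappa\le\varepsilon_0$.
\begin{enumerate}
\item \textbf{Tangency.} The singular values of $F(x)$ are at least $1/A$ on $M$. Moreover $\sup_M\theta\to0$ as $\cL+\kappa\to0$, uniformly over these families.
\item \textbf{Rates.} If $\rho$ dominates a positive multiple of the volume measure of $M$, then
\[
\sup_M\theta\le A\Big(\cL^{\frac{r}{2r+2+m}}+\kappa\Big),\qquad
\|\theta\|_{L^2(M)}\le A\Big(\cL^{\frac{r}{2r+2}}+\kappa\Big).
\]
\item \textbf{Global chart.} If $T$ has a $C^1$ extension near $M$ with $\|JT\|\le K$ and $\|JT\,F+I_m\|\le\frac12$ on $M$, then $T$ is a $C^1$ diffeomorphism of $M$ onto its image, and $\|T(x)-T(y)\|\ge\|x-y\|/A$.
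\end{enumerate}
In addition, every $k$-family of $C^r$-size at most $K$ with $k<m$ has $\cL\ge\varepsilon_0$.
\end{theorem}

Each individual family has finite $C^1$-size, because $\Omega$ is compact. Theorem~\ref{thm:known} therefore contains the tangency statement of \citet[Theorem~3.2]{vig}, in which the family is fixed before the threshold is chosen. A threshold valid for all sizes does not exist in general (Proposition~\ref{prop:rates}).

\paragraph{Removing the size bound.}
The last assertion of Theorem~\ref{thm:known} is a covering estimate. It does not use non-contraction, and it degenerates as $K$ grows. To describe what non-contraction itself achieves, put $d=\lfloor n/2\rfloor$. Write points of $\R^n$ as $(z_1,\dots,z_d)\in\mathbb C^d$, followed by a real coordinate $x_n$ if $n$ is odd. Define $\mu:\R^n\to\R^{\lceil n/2\rceil}$ by
\[
\mu(x)=(|z_1|^2,\dots,|z_d|^2),\quad\text{followed by $x_n$ if $n$ is odd.}
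\]
The fibers of $\mu$ are the orbits of the torus that rotates the $d$ planes independently.

\begin{definition}[Toric rank]
The \emph{toric rank} $\trk(M)$ is the largest integer $q$ for which some nonempty open set $U\subset M$ has the following property: for every isometry $\Theta$ of $\R^n$, the differential of $\mu\circ\Theta|_M$ has rank at least $q$ on a dense subset of $U$.
\end{definition}

The toric rank counts the dimensions of $M$ that no family of commuting rotations can absorb.

\begin{theorem}[Unknown dimension]\label{thm:unknown}
\leavevmode
\begin{enumerate}
\item \textbf{Gap.} If $1\le k<\trk(M)$, there is a gap at $k$.
\item \textbf{Collapse.} If $M$ lies in an affine subspace of dimension at most $2k$, then $\inf_{\cA_k(R,0)}\cL=0$ for some $R$. For the least such $k$, the infimum is approached by time-coherent families of affine fields.
\end{enumerate}
\end{theorem}

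\begin{corollary}[Exact thresholds]\label{cor:thresholds}
Let $1\le k<m\le n$. The following hold for any choice of the measures $\rho$.
\begin{enumerate}
\item \textbf{All manifolds.} Every $m$-dimensional $M\subset\R^n$ has a gap at $k$ if and only if $k<m-\lfloor n/2\rfloor$.
\item \textbf{Generic manifolds.} For a $C^\infty$-open and dense set of embeddings of any compact $m$-manifold in $\R^n$, there is a gap at $k$ if and only if $k<\lceil n/2\rceil$. In particular, there is a gap at every $k<m$ if and only if $n\ge2m-1$.
\item \textbf{Flat manifolds.} If $M$ lies in an $m$-dimensional affine subspace, there is a gap at $k$ if and only if $k<\lceil m/2\rceil$.
\end{enumerate}
\end{corollary}

\paragraph{Geometric interpretation.}
Suppose that the loss tends to zero along a sequence of families. The fields need not converge, but the set of maps generated by each backward flow does. Its limit is a commutative monoid of nonexpansive maps in which one of any two elements divides the other. Lemma~\ref{lem:chain} shows that such a monoid moves $C$ along countably many curves of finite length, up to compact groups of isometries. With $k$ flows, $M$ is then covered by countably many $k$-dimensional sets, each swept by a torus (Lemma~\ref{lem:cover}). This forces $\trk(M)\le k$. All proofs are in Appendix~\ref{app:proofs}.

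\section{Examples}

\paragraph{Optimality of the tangency rates.}
The rates cannot be improved by restoring the geometric hypotheses that Theorem~\ref{thm:known} omits.

\begin{proposition}\label{prop:rates}
Let $n>m$ and $r\ge1$. There is a flat ball $M$, with $\rho$ uniform, on which each of the following occurs along a sequence of time-coherent $m$-families satisfying \eqref{eq:nc} with $\sigma_i=0$.
\begin{enumerate}
\item The $C^r$-size is bounded, $\kappa=0$, $0<\cL\to0$, and $\sup\theta\ge c\,\cL^{r/(2r+2+m)}$ for a constant $c>0$. The same holds with $\|\theta\|_{L^2}\ge c\,\cL^{r/(2r+2)}$.
\item If $m\ge2$: the $C^r$-size is bounded, $\cL=0$, $0<\kappa\to0$, and $\theta\ge c\kappa$ on $M$.
\item If $n\ge m+2$: $\kappa=0$ and $\cL\to0$, but $\inf_M\theta\to1$.
\end{enumerate}
\end{proposition}

\paragraph{Necessity of the bounds in the gap theorem.}
Without either of the bounds on $\sigma_i$ and on the axes, one field can be enough.

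\begin{proposition}\label{prop:necessary}
\leavevmode
\begin{enumerate}
\item For every $M$, the loss has infimum zero over time-coherent non-contracting $1$-families whose axes lie in a suitable fixed ball.
\item If $M$ is flat and $n\ge2m$, the loss has infimum zero over the time-coherent families in $\bigcup_R\cA_1(R,0)$.
\end{enumerate}
\end{proposition}

\citet{vig} also bound $|\langle\nabla\sigma_i,F_i\rangle|$. As they do not bound the times, any positive bound of this kind is met by slowing the fields down. Part~1 therefore contradicts their Theorem~3.3, as stated, on every admissible manifold with $m\ge2$.

\paragraph{The linear benchmark.}
On a flat $3$-manifold in $\R^4$, \citet{vig} observe that the trained loss vanishes only from three fields onward. By Corollary~\ref{cor:thresholds} there is a gap at $k=1$, but the infimum at $k=2$ is zero. The two facts are compatible, since by Theorem~\ref{thm:known} only families of unbounded size approach this infimum. They show that the loss observed at $k=2$ is not enforced by non-contraction.

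\section{Limitations and Future Work}

The constants $\eta$ and $c$ in the gap come from compactness and are not explicit. We do not determine what happens when the oscillation of $\sigma_i$ is bounded by a large fixed constant. The condition $k<\trk(M)$ gives the exact thresholds in the three cases of Corollary~\ref{cor:thresholds}, but we do not claim that it is necessary for each individual manifold. Finally, our results concern the population endpoint loss. They do not address its integration-free surrogate or the behavior of an optimizer.

\section{Conclusion}

For models of bounded size, the endpoint loss and the commutator defect control tangency at an optimal polynomial rate, and approximate time coherence then yields a global chart. Without a size bound, non-contraction still detects every dimension of the data that commuting rotations cannot absorb. For a generic manifold these are all of its dimensions exactly when $n\ge2m-1$.

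\appendix

\section{Appendix - Background}

\paragraph{Backward flows.}
Write $S_i^t=\Phi_i^{-t}$ and $[F_i,F_j]=JF_j\,F_i-JF_i\,F_j$. The vector $\xi(s)=F_j(S_i^sx)$ solves $\dot\xi=-JF_i\,\xi-[F_i,F_j]$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
F_j(S_i^sx)-JS_i^s(x)F_j(x)=-\int_0^sJS_i^{s-u}(S_i^ux)\,[F_i,F_j](S_i^ux)\,du .
\end{equation}
Under \eqref{eq:nc}, the quantity $e^{\sigma_i(\Phi_i^tx)}\|J\Phi_i^t(x)v\|^2$ is nondecreasing in $t$. Hence in $\cA_k(R,\eta)$ every map $S_i^t$ with $t\ge0$ is $e^{\eta/2}$-Lipschitz.

\paragraph{Quoted results.}
A map is \emph{nonexpansive} if it is $1$-Lipschitz. Besides textbook facts, we use three results.
\begin{itemize}
\item \emph{Remez inequality} \citep{bg}. If a polynomial of degree at most $r$ on $\R^m$ is bounded by $\delta$ on a subset of $B(0,h)$ of measure at least $ch^m$, then its coefficients of degree $j$ are at most $A(m,r,c)\,\delta h^{-j}$ in absolute value.
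\item \emph{K\=omura's theorem} (\citealp{komura}; \citealp[Th\'eor\`eme~4.1]{brezis}). Let $(P(t))_{t\ge0}$ be a strongly continuous semigroup of nonexpansive self-maps of a closed convex subset $Z$ of a Hilbert space, with $P(0)=\mathrm{id}$. Then the points $y$ with $\sup_{t>0}\|P(t)y-y\|/t<\infty$ are dense in $Z$.
\item \emph{Idempotents} \citep{numakura}. Every nonempty compact Hausdorff topological semigroup contains an element $e$ with $e^2=e$.
\end{itemize}

\section{Appendix - Proofs of Theorems and Propositions}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
Implicit constants depend only on $M,\rho,r,K$. We decrease $\varepsilon_0$ finitely many times. By compactness, $\vol(M\cap B(x,h))\asymp h^m$ for $x\in M$ and small $h$.

\medskip\noindent\textbf{Step 1 (The data lie near one parametrized surface).}
For a $k$-family with $k\le m$, put
\[
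D(t)=S_1^{t_1}\circ\dots\circ S_k^{t_k}(C)\quad(t\in[0,1]^k),\qquad w(x)=\dist\big(x,D([0,1]^k)\big),\qquad w_\infty=\sup_Mw .
\]
By Gr\"onwall's inequality on $\Omega$, the map $D$ is $O(1)$-Lipschitz and
\begin{equation}\label{eq:w}
\int w^2\,d\rho\le\int\|x-D(T(x))\|^2\,d\rho(x)\le e^{2kK}\cL .
\end{equation}
The function $w$ is $1$-Lipschitz, and $\inf_{x\in M}\rho(B(x,\delta))>0$ for each $\delta>0$. Hence $w_\infty\to0$ as $\cL\to0$, uniformly over the families.

For $w_\infty<\delta\le1$, the manifold is covered by $O(\delta^{-k})$ balls of radius $O(\delta)$, so $\vol M\lesssim\delta^{m-k}$. If $k<m$ this gives $w_\infty\gtrsim1$, which proves the last assertion of the theorem. From now on $k=m$.

\medskip\noindent\textbf{Step 2 (Conditioning).}
Let $B_t$ be the Jacobian of $S_1^{t_1}\circ\dots\circ S_m^{t_m}$ at $C$, so that $\|B_t^{\pm1}\|\le e^{mK}$. Repeated use of \eqref{eq:duhamel} gives
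\begin{equation}\label{eq:JD}
JD(t)=-F(D(t))+O(\kappa),\qquad F(D(t))=B_tF(C)+O(\kappa).
\end{equation}
Let $s_0=\|F(C)a\|$, with $\|a\|=1$, be the least singular value of $F(C)$. Then $\|JD\,a\|\lesssim s_0+\kappa$ on the whole cube. For $s_0+\kappa+w_\infty<\delta\le1$, cut the cube into $O(\delta^{1-m})$ convex columns of width $\delta$ parallel to $a$. The image of each column has diameter $O(\delta)$, so $\vol M\lesssim\delta$. Thus $s_0\gtrsim1$ when $\varepsilon_0$ is small.

By \eqref{eq:JD}, the singular values of $F$ are $\gtrsim1$ on the image of $D$. They are $\gtrsim1$ on $M$ too, since $w_\infty$ is small. On a subcube of side $\ell$ and center $t_*$ we have $JD=-F(D(t_*))+O(\kappa+\ell)$. We can therefore cut $[0,1]^m$ into $O(1)$ closed subcubes, on each of which
\begin{equation}\label{eq:bilip}
\|D(t)-D(t')\|\asymp\|t-t'\| .
\end{equation}

\medskip\noindent\textbf{Step 3 (A local estimate).}
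Let $x\in M$ and $0<h\le h_0$, where $h_0$ is a small constant. Let $w_h(x)^2$ be the volume average of $w^2$ over $U=M\cap B(x,h)$. We claim that
\begin{equation}\label{eq:local}
\|P_N(x)F(x)\|\lesssim\gamma:=h^r+\kappa+w_h(x)/h .
\end{equation}
We may assume that $\gamma\le1$ and $n>m$. A finite atlas of slice charts provides a smooth map $\nu$, from a ball of fixed radius about $x$ to $\R^{n-m}$, that vanishes on $M$, has bounded derivatives, and satisfies $\|J\nu(x)v\|\asymp\|P_N(x)v\|$.

By Markov's inequality, $w\le2\gamma h$ on at least three quarters of $U$. So for one of the subcubes $Q$, the set
\[
Y=\{y\in U:\dist(y,D(Q))\le2\gamma h\}
\]
has volume $\gtrsim h^m$. For $y\in Y$ choose $t_y\in Q$ with $\|D(t_y)-y\|\le2\gamma h$. By \eqref{eq:bilip}, the set $\{t_y\}$ has diameter $O(h)$. A maximal $\gamma h$-separated subset of it has $\gtrsim\gamma^{-m}$ points, because the balls of radius $O(\gamma h)$ about their images cover $Y$. Hence the open $\gamma h$-neighborhood $N$ of $\{t_y\}$ in $\R^m$ has measure $\gtrsim h^m$.

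Fix $y\in Y$ and put $p=D(t_y)$. For $s\in\R^m$, let $V_s$ denote differentiation along $-\sum_is_iF_i$. If $t_y+s\in Q$ and $\|s\|\lesssim h$, then \eqref{eq:JD} gives, for $0\le j\le r$ and $u\in[0,1]$,
\[
\frac{d}{du}(V_s^j\nu)(D(t_y+us))=(V_s^{j+1}\nu)(D(t_y+us))+O(\kappa\|s\|^{j+1}).
\]
Also $V_s^{r+1}\nu=O(\|s\|^{r+1})$. Integrating $r+1$ times yields
\[
\nu(D(t_y+s))=q(s)+O(h^{r+1}+\kappa h),\qquad q(s)=\sum_{j=0}^r\frac{(V_s^j\nu)(p)}{j!}.
\]
The polynomial $q$ has degree at most $r$ and bounded coefficients. For $s=t_{y'}-t_y$ with $y'\in Y$, the left side is $O(\gamma h)$. So $q=O(\gamma h)$ at these points, and hence on $N-t_y$. By the Remez inequality its linear part $-J\nu(p)F(p)$ is $O(\gamma)$. Since $\|p-y\|\le2\gamma h$ and $y$ was arbitrary, $J\nu\,F=O(\gamma)$ on $Y$.

In a chart of $M$, the function $J\nu\,F$ differs on $U$ by $O(h^r)$ from its Taylor polynomial of degree $r-1$ at $x$. A second application of the Remez inequality gives $J\nu(x)F(x)=O(\gamma)$, which is \eqref{eq:local}.

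\medskip\noindent\textbf{Step 4 (Tangency and rates).}
By Step~2, $\theta\lesssim\|P_NF\|$. If $\cL=0$, let $h\to0$ in \eqref{eq:local}. In general $w_h\le w_\infty$, so fixing a small $h$ and then letting $\cL+\kappa\to0$ proves part~1. Under the hypothesis of part~2, \eqref{eq:w} and Fubini's theorem give
\[
\sup_Mw_h\lesssim h^{-m/2}\cL^{1/2},\qquad\|w_h\|_{L^2(M)}\lesssim\cL^{1/2}.
\]
The choices $h=\cL^{1/(2r+2+m)}$ and $h=\cL^{1/(2r+2)}$ give the two rates.

\medskip\noindent\textbf{Step 5 (Global chart).}
Put $\theta_\infty=\sup_M\theta$, and let $x,y\in M$ be at a small distance $\ell$. A segment in a chart gives a path $\zeta:[0,1]\to M$ from $x$ to $y$ with $\dot\zeta=v+O(\ell^2)$, where $v\in T_xM$ and $\|v\|\asymp\ell$. By part~1, $v=F(x)a+O(\theta_\infty\ell)$ for some $a$ with $\|a\|\asymp\ell$. Thus $\dot\zeta=F(\zeta)a+O(\theta_\infty\ell+\ell^2)$. Integrating $JT(\zeta)\dot\zeta$ gives
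\[
\|T(y)-T(x)+a\|\le\tfrac12\|a\|+O(\theta_\infty\ell+\ell^2).
\]
Hence $\|T(y)-T(x)\|\gtrsim\ell$ whenever $\ell$ is at most a constant $\ell_0>0$.

The map $x\mapsto x-D(T(x))$ is $O(1)$-Lipschitz on $M$. By \eqref{eq:w} and the argument of Step~1, its norm is at most $\ell_0/4$ when $\varepsilon_0$ is small. For $\ell\ge\ell_0$ we get $\ell/2\le\|D(T(x))-D(T(y))\|\lesssim\|T(x)-T(y)\|$. So $T|_M$ is a bi-Lipschitz $C^1$ map, and therefore a $C^1$ diffeomorphism onto its image.
\end{proof}

\subsection{Lemmata for the proof of Theorem~\ref{thm:unknown}}

Consider pairs $f$ consisting of a $2$-Lipschitz self-map of $\R^n$, also written $f$, and a number $\lambda(f)\ge0$. Pairs are multiplied by composing the maps and adding the numbers. The metric
\[
\dd(f,g)=\sup_x\frac{\|f(x)-g(x)\|}{1+\|x\|^2}+|\lambda(f)-\lambda(g)|
\]
induces locally uniform convergence of the maps, and closed bounded sets are compact. If $h$ is nonexpansive, then $\dd(hf,hg)\le\dd(f,g)$.

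\begin{definition}[Chain monoid]
A \emph{chain monoid} is a closed commutative monoid $\Sigma$ of such pairs, with identity $(\mathrm{id},0)$, such that all its maps are nonexpansive, each set $\{f\in\Sigma:\lambda(f)\le L\}$ is compact, and any two elements are comparable for the preorder
\[
f\preceq g\iff g\in f\Sigma .
\]
\end{definition}

The relation $\preceq$ is closed: if $g_j=f_jh_j$ and both $f_j$ and $g_j$ converge, then $\lambda(h_j)$ is bounded, so a subsequence of $h_j$ converges.

Let $E$ be the set of idempotents of $\Sigma$. It is compact, because $\lambda=0$ on $E$. For $e\in E$ we have $e\preceq f$ if and only if $ef=f$, so $\preceq$ is a total order on $E$. By compactness, each $f\in\Sigma$ has a largest idempotent $e(f)\preceq f$. For $e\in E$, define
\[
Z_e=e(\R^n),\qquad V_e=\text{the affine hull of }Z_e,\qquad G_e=\{g\in e\Sigma:g\preceq e\}.
\]
The set $Z_e$ is the fixed set of a nonexpansive map, so it is closed and convex. The set $G_e$ is the group of units of the monoid $e\Sigma$. It is compact, because it is closed and $\lambda=0$ on it. Each $g\in G_e$ is nonexpansive on $Z_e$ with a nonexpansive inverse, so $g|_{Z_e}$ extends uniquely to an isometry $\hat g$ of $V_e$. The homomorphism $g\mapsto\hat g$ is continuous, and it is injective since $g=ge$. Thus $G_e$ is isomorphic to a compact abelian Lie group $\hat G_e$ of isometries of $V_e$.

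\begin{lemma}[Countably many groups]\label{lem:groups}
The pair $(V_e,\hat G_e)$ takes countably many values as $e$ ranges over $E$.
\end{lemma}

\begin{proof}
If $e\preceq e'$, then $Z_{e'}\subset Z_e$. The spaces $V_e$ are therefore nested, and there are at most $n+1$ of them. Suppose also that $V_e=V_{e'}$. For $g\in G_e$, the element $ge'$ lies in $G_{e'}$ and agrees with $g$ on $Z_{e'}$. Hence $\hat G_e\subset\hat G_{e'}$. In a nested family of compact Lie groups, a member is determined by its dimension and its number of components.
\end{proof}

\begin{lemma}[Rectifiability modulo isometries]\label{lem:chain}
Let $\Sigma$ be a chain monoid and $C\in\R^n$. There is a set $\Pi\subset\Sigma$ such that $\{pC:p\in\Pi\}$ is covered by countably many compact curves of finite length, and every $f\in\Sigma$ factors as
\[
f=gp,\qquad g\in G_{e(f)},\quad p\in\Pi\cap e(f)\Sigma .
\]
\end{lemma}

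\begin{proof}
We use two observations. First, if $e=e(f)$, then
\begin{equation}\label{eq:arch}
h\in e\Sigma\ \text{ and }\ h^N\preceq f\text{ for all }N\ge1\quad\Longrightarrow\quad h\in G_e .
\end{equation}
Indeed, $\lambda(h)=0$, so the closure of $\{h^N:N\ge1\}$ is a compact semigroup. It contains an idempotent $e'$, and $h\preceq e'\preceq f$. Hence $h\preceq e$.

Second, if $y_0,\dots,y_q$ is an affine basis of an affine subspace $V$, then a point $x\in V$ is an affine function of the numbers $\|x-y_a\|^2$. This follows by subtracting $\|x-y_0\|^2$ from the others.

\medskip\noindent\textbf{Step 1 (Idempotents).}
Put all of $E$ into $\Pi$. This accounts for every $f$ with $f\in G_{e(f)}$. To cover the points $eC$, fix $V$ and let $E_V=\{e\in E:V_e=V\}$. Given $e'\in E_V$, choose an affine basis $(y_a)$ of $V$ inside $Z_{e'}$. For $e_1\preceq e_2\preceq e'$ in $E_V$,
\[
\|e_2C-y_a\|=\|e_2e_1C-e_2y_a\|\le\|e_1C-y_a\| .
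\]
All these distances are thus monotone in $e$. By the second observation, $eC$ is a Lipschitz function of the bounded real parameter $\sum_a\|eC-y_a\|^2$ on $\{e\in E_V:e\preceq e'\}$. These points therefore lie on one curve of finite length. Countably many choices of $e'$ exhaust $E_V$. Either $E_V$ has a largest element, or the open sets $\{e\in E_V:e\prec e'\}$ cover it and admit a countable subcover.

\medskip\noindent\textbf{Step 2 (Countably many idempotents remain).}
Suppose that $e=e(f_0)$ for some $f_0\notin G_e$. The closed set $f_0\Sigma$ does not contain $e$. It contains every idempotent $e'\succ e$, because $e'\not\preceq f_0$. So $e$ is the largest idempotent in some member of a fixed countable base of $\Sigma$. There are therefore only countably many such $e$.

Fix one of them, together with $f_0$. It remains to factor the elements of $\Delta=\{f:e(f)=e\}\subset e\Sigma$.

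\medskip\noindent\textbf{Step 3 (The discrete case).}
Suppose that $G_e$ is a neighborhood of $e$ in $e\Sigma$. Let $f_j\to f$ in $\Delta$. Along a subsequence, $f_j=h_jf$ or $f=h_jf_j$, with $h_j\to h$ in $e\Sigma$. Then $hf=f$, so $h\in G_e$ by \eqref{eq:arch}. Since $h^{-1}h_j\to e$, we get $h_j\in G_e$ for large $j$.

Thus $G_ef$ contains a neighborhood of $f$ in $\Delta$. Countably many sets $G_ef$ cover $\Delta$, and we add the corresponding elements $f$ to $\Pi$.

\medskip\noindent\textbf{Step 4 (The continuous case: a one-parameter semigroup).}
Otherwise there are $h_j\in e\Sigma\setminus G_e$ with $h_j\to e$. Choose a closed ball $B$ about $e$ in $e\Sigma$ that misses $f_0\Sigma$ and contains no nontrivial subgroup of the Lie group $G_e$.

If all positive powers of some $h$ lie in $B$, then $h=e$. Indeed, these powers are $\preceq f_0$, so $h\in G_e$ by \eqref{eq:arch}. Since $\dd(h^{-N},e)\le\dd(e,h^N)$, the group generated by $h$ lies in $B$.

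For $h\in e\Sigma\setminus G_e$, let $N(h)$ be the least $N\ge1$ with $h^N\notin B$. By \eqref{eq:arch} some power of $h$ lies in $f_0\Sigma$, so $N(\cdot)$ is bounded on $G_eh$. Also $N(h_j)\to\infty$. Replace $h_j$ by an element of $G_eh_j$ that maximizes $N(\cdot)$, and let $N_j\to\infty$ be this maximum. We use the convention $h_j^0=e$.

If $0\le a_j=o(N_j)$, then every limit point of $h_j^{a_j}$ has all its positive powers in $B$. Hence $h_j^{a_j}\to e$. Since $\dd(h_j^{a+b},h_j^b)\le\dd(h_j^a,e)$, the maps $t\mapsto h_j^{\lfloor tN_j\rfloor}$ are asymptotically equicontinuous and locally bounded. A subsequence converges locally uniformly to a continuous map $P:[0,\infty)\to e\Sigma$ with
\[
P(0)=e,\qquad P(s+t)=P(s)P(t).
\]
If $P$ took all its values in $G_e$, the elements $\tilde h_j=P(1/N_j)^{-1}h_j\in G_eh_j$ would satisfy
\[
\max_{a\le2N_j}\dd(\tilde h_j^a,e)\le\max_{a\le2N_j}\dd\big(h_j^a,P(a/N_j)\big)\longrightarrow0 .
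\]
This contradicts the maximality of $N_j$. So $P(t_0)\notin G_e$ for some $t_0$.

Now let $f\in\Delta$. The closed sets $\{t:P(t)\preceq f\}$ and $\{t:f\preceq P(t)\}$ cover $[0,\infty)$. The first contains $0$. The second is nonempty, by \eqref{eq:arch} applied to $P(t_0)$. By connectedness they share a point $t$. Write $f=gP(t)$ and $P(t)=g'f$ with $g,g'\in e\Sigma$. Then $f=(gg')^Nf$ for all $N$, so $g\in G_e$ by \eqref{eq:arch}. We add all the $P(t)$ to $\Pi$.

\medskip\noindent\textbf{Step 5 (The continuous case: finite length).}
By K\=omura's theorem on $Z_e$, there are an affine basis $(y_a)$ of $V_e$ and $L<\infty$ with $\|P(s)y_a-y_a\|\le Ls$ for all $s\ge0$. Then
\[
\|P(t+s)C-y_a\|\le\|P(t)C-y_a\|+Ls .
\]
So $t\mapsto\|P(t)C-y_a\|-Lt$ is nonincreasing, and $\|P(t)C-y_a\|^2$ has locally bounded variation. By the second observation, the continuous curve $t\mapsto P(t)C\in V_e$ has finite length on each bounded interval.
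\end{proof}

\begin{lemma}[Covering by tori]\label{lem:cover}
Let $\Sigma_1,\dots,\Sigma_k$ be chain monoids whose maps all commute, and let $C\in\R^n$. Then $\{f_1\cdots f_kC:f_i\in\Sigma_i\}$ is covered by countably many compact sets $Y$, each of which admits an isometry $\Theta$ such that $\mu(\Theta Y)$ has Hausdorff dimension at most $k$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (The $k$-dimensional part).}
Let $\Pi_i$ be given by Lemma~\ref{lem:chain}. Changing one factor at a time, and commuting it to the right, gives
\[
\|p_1\cdots p_kC-p_1'\cdots p_k'C\|\le\sum_i\|p_iC-p_i'C\| .
\]
So $p_1\cdots p_kC$ is a Lipschitz function of $(p_1C,\dots,p_kC)$, and this function has a Lipschitz extension to $(\R^n)^k$. Hence the points $p_1\cdots p_kC$ with $p_i\in\Pi_i$ are covered by countably many Lipschitz images $\Gamma$ of $[0,1]^k$.

\medskip\noindent\textbf{Step 2 (The groups).}
For a tuple of idempotents $\mathbf e=(e_1,\dots,e_k)$ with $e_i\in\Sigma_i$, put $Z_{\mathbf e}=\bigcap_iZ_{e_i}$. Call $(V_{e_i},\hat G_{e_i})_{i\le k}$ the \emph{type} of $\mathbf e$. There are countably many types, by Lemma~\ref{lem:groups}. Because all the maps commute, the groups $\hat G_{e_i}$ preserve $Z_{\mathbf e}$ and commute with each other on it.

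Fix a type, and let $W$ be the affine hull of the union of the sets $Z_{\mathbf e}$ of that type. The $k$ groups of the type act by affine maps on spaces containing $W$, so they preserve $W$ and commute on it. Their restrictions to $W$ generate a compact abelian group $H$ of isometries. Extend $H$ to $\R^n$ by letting it act trivially in the directions orthogonal to $W$.

Given $f_i\in\Sigma_i$, put $e_i=e(f_i)$ and write $f_i=g_ip_i$ as in Lemma~\ref{lem:chain}. The point $y=p_1\cdots p_kC$ is fixed by every $e_i$, so it lies in $Z_{\mathbf e}$. Therefore $f_1\cdots f_kC=g_1\cdots g_ky\in Hy$, where $H$ belongs to the type of $\mathbf e$.

\medskip\noindent\textbf{Step 3 (Conclusion).}
The identity component $H^\circ$ of $H$ is a compact connected abelian group of isometries. It fixes a point and acts by rotations in mutually orthogonal planes. So $\mu\circ\Theta$ is $H^\circ$-invariant for some isometry $\Theta$. Each set $H\Gamma$ is a finite union of compact sets $Y=H^\circ h\Gamma$ with $h\in H$, and $\mu(\Theta Y)=\mu(\Theta h\Gamma)$ is a Lipschitz image of $[0,1]^k$.
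\end{proof}

\begin{lemma}[Spiral families]\label{lem:spiral}
Let $1\le k\le d$, let $M\subset\mathbb C^d$ satisfy $z_a\neq0$ on $M$ for all $a$, and let $r_{k+1},\dots,r_d>0$. For some $R$, there are time-coherent families of linear fields in $\cA_k(R,0)$ whose losses converge to $\int\sum_{a>k}(|z_a|-r_a)^2\,d\rho$.
\end{lemma}

\begin{proof}
Choose $r_a>\max_M|z_a|$ for $a\le k$, and put $C=(r_1,\dots,r_d)$. Let $\alpha\in\R^d$ have rationally independent entries, and let $(\mathbf b_a)$ be the standard basis of $\mathbb C^d$. For $\varepsilon>0$ define
\[
F_1(z)=(\mathrm i\alpha_az_a)_{a\le d}+\varepsilon z_1\mathbf b_1,\qquad F_a(z)=z_a\mathbf b_a\quad(2\le a\le k).
\]
These fields commute and satisfy \eqref{eq:nc} with $\sigma_i=0$. Their backward flows do not increase norms, so we may take $R=\|C\|$. Let $\mathbb T^d=(\R/2\pi\mathbb Z)^d$. For a smooth function $\beta\ge0$ on $\mathbb T^d$, set
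\[
u=\frac1\varepsilon\log\frac{r_1}{|z_1|},\qquad\omega=(\arg z_a+\alpha_au)_{a\le d},\qquad T_1=u+\beta(\omega),\qquad T_a=\log\frac{r_a}{|z_a|}\quad(2\le a\le k).
\]
The map $\omega$ is invariant under all $k$ flows, and it follows that $JT\,F=-I_k$. The endpoint of $z$ has arguments $\omega+\beta(\omega)\alpha$. Its moduli are $r_1e^{\varepsilon\beta(\omega)}$ for $a=1$, $r_a$ for $2\le a\le k$, and $|z_a|$ for $a>k$.

Let $\delta>0$. By Kronecker's theorem and compactness, there are $b\ge1$ and a Borel function $\beta_0:\mathbb T^d\to[0,b]$ such that $\omega+\beta_0(\omega)\alpha$ is within $\delta$ of $0$ for every $\omega$. Take $\varepsilon=\delta/b$. Then choose a smooth $\beta:\mathbb T^d\to[0,b]$ with $|\beta(\omega)-\beta_0(\omega)|\le\delta$ outside a subset of $M$ of $\rho$-measure at most $\delta$. The endpoints stay bounded, so the loss has the stated limit as $\delta\to0$. Finally, rescale the times to $[0,1]$.
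\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

\begin{proof}
\textbf{Step 1 (Gap: passing to the limit).}
Suppose that there is no gap at $k$. Then for some $R$ there are families in $\cA_k(R,1/j)$ with losses tending to zero. Denote their backward flows, times and reference points by $S_{i,j}^t$, $T_{i,j}$ and $C_j$. For $t\ge0$, the map $S_{i,j}^t$ has Lipschitz constant at most $e^{1/(2j)}\le2$. Splitting $t$ into unit intervals gives
\begin{equation}\label{eq:bounded}
\|S_{i,j}^tC_j-C_j\|\le4R\lceil t\rceil .
\end{equation}

Every sequence of subsets of a separable metric space has a subsequence that converges in the sense of Kuratowski. So we may assume that $C_j\to C$ and that, for each $i$, the sets $\{(S_{i,j}^t,t):t\ge0\}$ converge to a closed set $\Sigma_i$. This means that each element of $\Sigma_i$ is a limit along the whole sequence, and that every subsequential limit belongs to $\Sigma_i$.

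It follows that $\Sigma_i$ is a commutative monoid of nonexpansive maps. Its sets $\{\lambda\le L\}$ are compact, by \eqref{eq:bounded}. Let $f,g\in\Sigma_i$ be limits with times $s_j$ and $t_j$. After possibly exchanging $f$ and $g$, we have $s_j\le t_j$ along a subsequence. By \eqref{eq:bounded}, the pairs with times $t_j-s_j$ have a limit point $h\in\Sigma_i$, and $g=fh$. Thus $\Sigma_i$ is a chain monoid.

For a family in $\cA_k(R,\eta)$ with $\eta\le1$, formula \eqref{eq:duhamel} shows that the curve $u\mapsto S_{i'}^{t-u}S_i^sS_{i'}^ux$, $0\le u\le t$, has speed at most $4\eta s$. Hence $\|S_i^sS_{i'}^tx-S_{i'}^tS_i^sx\|\le4\eta st$. In the limit, the maps of $\Sigma_1,\dots,\Sigma_k$ all commute.

\medskip\noindent\textbf{Step 2 (Gap: the contradiction).}
Let $x\in M$. Since $\rho$ has full support and the losses tend to zero, there are points $x_j\to x$ in $M$ whose endpoint errors $\delta_j$ in the $j$-th family tend to zero. Flowing backward gives
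\[
\big\|x_j-S_{1,j}^{T_{1,j}(x_j)}\cdots S_{k,j}^{T_{k,j}(x_j)}C_j\big\|\le2^k\delta_j .
\]
Passing to a subsequence, we get $x=f_1\cdots f_kC$ with $f_i\in\Sigma_i$. So the compact sets of Lemma~\ref{lem:cover} cover $M$.

Let $U$ be as in the definition of $\trk(M)$. By Baire's theorem, one of these sets $Y$ contains a nonempty open subset $U'$ of $U$. Let $\Theta$ be the isometry attached to $Y$. The map $\mu\circ\Theta|_M$ has rank at least $\trk(M)>k$ at some point of $U'$, and hence at a point of $U'\setminus\partial M$. Then $\mu(\Theta Y)$ contains a submanifold of dimension $k+1$, which contradicts Lemma~\ref{lem:cover}.

\medskip\noindent\textbf{Step 3 (Collapse).}
A family on an affine subspace extends to $\R^n$ by acting trivially in the orthogonal directions, and zero fields can be added to any family. So we may assume that $M$ affinely spans $\R^n$ and that $k=\lceil n/2\rceil$. After a translation, $z_a\ne0$ on $M$ for all $a$, and $x_n>0$ on $M$ if $n$ is odd. For even $n$, apply Lemma~\ref{lem:spiral} with $k=d$. For odd $n$, use the same construction in the coordinates $z_a$, and add the field $-\partial/\partial x_n$ with time $x_n$ and reference coordinate $0$.
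\end{proof}

\subsection{Proof of Corollary~\ref{cor:thresholds}}

\begin{proof}
\textbf{Part 1 (All manifolds).}
For each $\Theta$, the rank of $\mu\circ\Theta|_M$ is locally constant on a dense open subset of $M\setminus\partial M$. Where it equals $q$, the fibers are $(m-q)$-dimensional manifolds contained in tori of dimension at most $d$. So $\trk(M)\ge m-d$, and there is a gap at every $k<m-d$.

Conversely, let $k\ge m-d$. If $k>d$, part~2 of Theorem~\ref{thm:unknown} applies to every $M$. If $k\le d$, let $M$ be a smoothly embedded $m$-ball in the $(d+k)$-dimensional manifold
\[
\{z\in\mathbb C^d:\ z_a\ne0\text{ for }a\le k,\ |z_a|=1\text{ for }a>k\}\subset\R^n .
\]
Lemma~\ref{lem:spiral}, with $r_a=1$ for $a>k$, shows that there is no gap at $k$.

\medskip\noindent\textbf{Part 2 (Generic manifolds).}
By Theorem~\ref{thm:unknown}, it suffices to show that generically $\trk(M)\ge q:=\min(m,\lceil n/2\rceil)$. Let $\mathcal P$ be the finite-dimensional space of $q$-forms on $\R^n$ with polynomial coefficients of degree at most $q$. For each isometry $\Theta$, it contains the nonzero form $\omega_\Theta=\Theta^*(d\mu_1\wedge\dots\wedge d\mu_q)$.

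An element of $\mathcal P$ is determined by finitely many evaluations, each at a point and a $q$-tuple of vectors. By Hermite interpolation, some polynomial map $\iota_0:\R^m\to\R^n$ has these points as values and these vectors as its first $q$ partial derivatives there. So $\iota_0^*$ is injective on $\mathcal P$. The pulled-back forms have polynomial coefficients of degree at most some $N$, and are therefore determined by their $N$-jets at $0$.

For a smooth map $\iota$ and a point $u$, consider the linear map that sends $\omega\in\mathcal P$ to the $N$-jet of $\iota^*\omega$ at $u$. Its matrix entries are polynomials in the $(N+1)$-jet of $\iota$ at $u$. The map $\iota_0$ shows that some minor of order $\dim\mathcal P$ is a nonzero polynomial.

Fix a chart about an interior point of the manifold. The embeddings $\iota$ for which this minor is nonzero at that point form an open set. This set is dense, because the jet can be perturbed freely by adding a small polynomial times a cutoff. For such an embedding the minor is nonzero on a neighborhood $U$ of the point. Hence, for every $\Theta$, the form $\iota^*\omega_\Theta$ vanishes on no nonempty open subset of $U$. This gives $\trk(M)\ge q$.

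\medskip\noindent\textbf{Part 3 (Flat manifolds).}
By Theorem~\ref{thm:unknown}, it suffices to show that $\trk(M)\ge m/2$. Fix $\Theta$. Let $V$ be the affine hull of $\Theta M$ and let $L$ be its direction space. The polynomial map $\mu|_V$ has its maximal rank $q$ on a dense open set. The kernel of its differential at $x$ is
\[
L_x=\{v\in L:\ z_a(v)\perp z_a(x)\text{ for all }a,\ \text{and }v_n=0\text{ if $n$ is odd}\}.
\]
For a generic pair $x,y\in V$, both kernels have dimension $m-q$, and for each $a$ the vectors $z_a(x),z_a(y)$ span the real linear span of $z_a(V)$. If $v\in L_x\cap L_y$, then $z_a(v)$ lies in this span and is orthogonal to it, so $v=0$. Therefore $2(m-q)\le m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}

\begin{proof}
Write $x=(u,v)\in\R^m\times\R^{n-m}$, and let $(\mathbf b_i)$ be the standard basis. The map $D_0(t)=(e^{-t_i-\sum_jt_j})_{i\le m}$ is a diffeomorphism of $\R^m$ onto the open positive orthant. Let $M=M_0\times\{0\}$, where $M_0$ is a closed ball in $D_0((0,1)^m)\subset(0,1)^m$.

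\medskip\noindent\textbf{Part 1.}
The linear fields $\bar F_i(u,v)=(u+u_i\mathbf b_i,v)$ commute, and their Jacobians are diagonal with entries at least $1$. With $T=D_0^{-1}(u)$ and $C=((1,\dots,1),0)$, they form a time-coherent family of loss zero.

Let $g$ be smooth and supported in the interior of $M_0$. Push the fields forward by the diffeomorphism $x\mapsto x+g(u)\mathbf b_n$. This gives the commuting fields
\[
F_i=\bar F_i+\big(\langle\nabla g(u),u+u_i\mathbf b_i\rangle-g(u)\big)\mathbf b_n ,
\]
which are time-coherent for the same $T$. The endpoint of $(u,0)$ is now $C-e^{\sum_jT_j}g(u)\mathbf b_n$, so $\cL\asymp\int g^2$. The vectors $u+u_i\mathbf b_i$ form a basis of $\R^m$, so $\theta\gtrsim\|\nabla g\|-O(|g|)$ when $g$ is bounded in $C^1$.

Take $g=a\,h^{r+1}\psi((u-u_0)/h)$, where $\psi$ is a fixed nonzero bump function and $u_0$ is the center of $M_0$. The perturbation $F_i-\bar F_i$ is $O(a)$ in $C^r(\R^n)$, uniformly as $h\to0$. For a small fixed $a>0$, condition \eqref{eq:nc} therefore holds with $\sigma_i=0$, and the size is bounded. We have $\cL\asymp h^{2r+2+m}$ and $\sup\theta\gtrsim h^r$. A sum of $\asymp h^{-m}$ such bumps with disjoint supports gives instead $\cL\asymp h^{2r+2}$ and $\|\theta\|_{L^2}\gtrsim h^r$.

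\medskip\noindent\textbf{Parts 2 and 3.}
Start from $F_i=-\mathbf b_i$, $T=u$ and $C=0$. For part~2, replace $F_2$ by
\[
-\mathbf b_2+\varepsilon(x_1\mathbf b_n-x_n\mathbf b_1).
\]
After the first flow $x_1=x_n=0$, so the loss is still zero. We have $\kappa=\varepsilon$ and $\theta\asymp\varepsilon$ on $M$. For part~3, replace instead $F_m$ by
\[
-\mathbf b_m+\varepsilon^{-2}\big((x_{n-1}+\varepsilon)\mathbf b_n-x_n\mathbf b_{n-1}\big).
\]
The fields commute. The last two coordinates of a sample move on a circle of radius $\varepsilon$, so $\cL\le4\varepsilon^2$. On $M$ the normal component of $F_m$ has length $1/\varepsilon$ and the tangential component has length $1$. In both cases the Jacobians are skew-symmetric and $JT\,F=-I_m$ on $M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{proof}
\textbf{Part 1.}
Write $x=(x_1,x')$. After a similarity, $M\subset\{0<x_1<1,\ \|x'\|<1\}$. Let $a\ge0$ be smooth and supported in $(1,2)$. Let $v$ be a smooth compactly supported field on $\R^{n-1}$ with $v(x')=x'$ on the unit ball. Put
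\[
F(x)=(1,-a(x_1)v(x')),\qquad T=2-x_1,\qquad C=(2,0).
\]
After rescaling time, this is a time-coherent family whose axis is a segment independent of $a$. The Jacobian $JF$ is bounded and vanishes unless $1<x_1<2$. So \eqref{eq:nc} holds for any bounded nondecreasing smooth $\sigma(x_1)$ with $\sigma'\ge2\sup\|JF\|$ on $[1,2]$. The endpoint of $x$ is $(2,e^{-\int a}x')$, and the loss tends to zero as $\int a\to\infty$.

\medskip\noindent\textbf{Part 2.}
For large $s$, move $M$ isometrically into $\{(s+\mathrm iy_1,\dots,s+\mathrm iy_m):y\in\R^m\}\subset\mathbb C^m\subset\R^n$, with $y$ bounded independently of $s$. Then $|z_a|-s=O(1/s)$ on $M$. Lemma~\ref{lem:spiral} in $\mathbb C^m$, with $k=1$ and $r_a=s$ for $a>1$, gives families of loss $O(s^{-2})$. Let $s\to\infty$.
\end{proof}

\end{document}
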